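# The Price of the Bayesian Posterior in Robust Maintenance of Rarely Failing Systems

Claude

*Autonomous unpublished manuscript*

Robust maintenance policies are often built on the Bayesian posterior of the very model that is in doubt. We ask how much protection is lost in this way. A policy is scored by its *guarantee*, its worst penalized expected profit when nature may replace the joint law of states and signals at a price $\theta$ per unit of relative entropy. We assume that state changes have probabilities of order $\varepsilon\to0$, that discounting is negligible over $\log(1/\varepsilon)$ periods, and that the log-likelihood ratios of the signals have a joint density that is locally bounded below. For any number of states, we (i) find the leading term of the best guarantee, which is of order $\log(1/\varepsilon)$, and (ii) identify a critical price, given by a Chernoff-type information number. Above that price, stationary rules based on the posterior attain the right order. Below it, none of them guarantees more than a constant, and all of them lose to blind age replacement. For two states, we (iii) compute the exact leading terms. The best stationary posterior rule earns either more than half of the optimum or a vanishing fraction of it, and adding the age of the system to the posterior never closes the gap. We also (iv) compute the leading term for the two-state robust policy of Kim (2016) with fixed ambiguity parameters.

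*Keywords*: failure models; partially observable systems; robust control; relative entropy; Chernoff information; change point detection.

## 1. Introduction

In condition-based maintenance, the monitoring history is usually compressed into the posterior distribution of the hidden state. If the model is correct, nothing is lost. Kim (2016) proposed a way to keep this compression when the model is in doubt. The decision maker computes the nominal posterior, and an adversary perturbs its current position and its next transition. The outcome is a stopping region in the probability simplex.

A real modeling error acts on the machine and the sensor, and the nominal filter may discard the evidence that would expose it. Suppose that a machine has failed but its readings remain ambiguous. The posterior then stays near the healthy vertex, and it does not record how long it has been there. This paper has two goals: (i) to determine how much any stopping region, however chosen, can protect against errors in the law of the states and signals, and (ii) to measure Kim's policy against that limit.

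We let nature choose this law and charge it $\theta$ per unit of relative entropy. We work with continuous signals and weak discounting (Assumptions 1 and 2), and let the probability $\varepsilon$ of a state change tend to zero. Nature can force a state change for about $\theta L$, where $L=\log(1/\varepsilon)$, so guarantees are measured on that scale.

Theorem 1 gives the leading term of the best guarantee for any number of states. Theorem 2, our main result, shows that stationary policies based on the posterior undergo a phase transition in $\theta$. With two states, the critical price is
$$\theta_c=\frac{\text{loss per period after failure}}{\text{Chernoff information of the sensor}}.$$
For $\theta<\theta_c$, every Borel stopping region does worse, for small $\varepsilon$, than ignoring the sensor and maintaining at a fixed age. Theorem 3 gives the exact two-state constants for policies that use the age, the posterior, both, or the whole history. Theorem 4 does the same for Kim's policy and for the nominal Bayes policy.

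The link between entropy penalties and exponential costs is classical (Dai Pra et al. 1996). So is the fact that exponential costs call for a cost-weighted filter instead of the posterior (Whittle 1981, James et al. 1994, Bäuerle and Rieder 2017). Hansen and Sargent (2005, 2007) develop robust control both with a weighted filter and with the ordinary one. The closest work on stopping is that of Poor (1998), Beibel (2000), and Krishnamurthy (2011), who prove that threshold rules in a weighted filter are optimal under an exponential delay penalty. The statistic in Theorem 1 comes from this literature. Those results identify an optimal rule. To our knowledge, the best performance available *from the ordinary posterior* has not been determined, although robustifying around that posterior remains an active approach (Gotoh et al. 2026, Ganguly and Křetínský 2026).

For moments of the detection delay, thresholding the posterior is first-order optimal in great generality (Tartakovsky and Veeravalli 2005, Fuh and Tartakovsky 2019). Our results show that this optimality fails under an entropy-penalized adversary. Unnikrishnan et al. (2011) obtain robust detectors from least favorable distributions in fixed uncertainty classes. Ford et al. (2019) show that weak measurements can trap the posterior statistic. Huang and Veeravalli (2024) bound delay tails by the method of Chernoff (1952), as we do. Our converse bounds need an additional argument because they cover arbitrary Borel stopping regions: we show that a region with few false alarms must have small volume, and that nature can then steer around it.

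## 2. The Nominal Model

We use the failing system of Kim (2016), scaled so that transitions are rare. The hidden state $X_n\in\mathcal S=\{1,\dots,N\}$ starts at $X_0=1$ and has transition matrix $(p_{ij})=I+\varepsilon G$. Here $G$ is a fixed upper triangular generator under which every state is reachable from state 1. Let $d_j$ be the least number of jumps leading from 1 to $j$. Given the states, the signals $Y_1,Y_2,\dots$ are independent, and $Y_n$ has a strictly positive density $f_{X_n}$ with respect to a $\sigma$-finite measure. The nominal posterior of $X_n$ given $Y_1,\dots,Y_n$ is $\pi_n$.

Running for one period in state $i$ earns $r_i$, where $r_1\ge\dots\ge r_N$ and $r_1>0>r_N$. Stopping in state $i$ costs $C_{pi}>0$. The discount factor is $\alpha<1$. A *policy* is a stopping time $\tau\in\mathbb Z_+\cup\{\infty\}$ of the signals. It may depend on all parameters, including $\varepsilon$ and $\theta$.

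**Definition 1.** An *age policy* is a deterministic $\tau$. A *posterior policy* has the form $\tau=\inf\{n:\pi_n\in\Sigma\}$ for a Borel set $\Sigma$. A *posterior-and-age policy* has the form $\tau=\inf\{n:\pi_n\in\Sigma_n\}$ for Borel sets $\Sigma_n$.

Write $\ell_k=\log(f_k/f_1)$ and $\ell=(\ell_2,\dots,\ell_N)$. The following assumptions hold throughout.

**Assumption 1 (Continuous Signals).** *Under $f_1$, the vector $\ell(Y)$ has a Lebesgue density $q$ on $\mathbb R^{N-1}$ that is bounded away from zero on compact sets.*

**Assumption 2 (Rare Transitions).** *We let $\varepsilon\to0$ with $(1-\alpha)L\to0$, where $L=\log(1/\varepsilon)$. All other data are fixed.*

Assumption 1 holds for Gaussian signals with a common covariance and affinely independent means. It also holds in Kim's mining example, where $\ell$ is an indefinite quadratic function of a bivariate normal vector.

Below, $K,c,\delta$ denote positive constants that do not depend on $\varepsilon$ and may change from line to line. Estimates are for small $\varepsilon$, and $|A|$ is the Lebesgue measure of a set $A$. Under $\mathbb P_g$ the signals are i.i.d. with density $g$, and $\mathbb P_i=\mathbb P_{f_i}$. Under $\mathbb P_{\mathbf x}$ they have their nominal law given the state path $\mathbf x$. We fix a path $\mathbf x^j$ that reaches $j$ at time $d_j$ and stays there.

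It is convenient to use the scaled odds $U_n^k=\pi_n^{(k)}/(\varepsilon^{d_k}\pi_n^{(1)})$ and their logarithms $Z_n=(\log U_n^k)_{k\ge2}$. Bayes' rule becomes
$$U_{n+1}^k=e^{\ell_k(Y_{n+1})}\sum_{i\le k}a_{ik}U_n^i,\qquad a_{ik}=\varepsilon^{d_i-d_k}\frac{p_{ik}}{p_{11}},\qquad U_n^1=1.\tag{1}$$
The $a_{ik}$ are bounded, because $G_{ik}>0$ implies $d_k\le d_i+1$. Moreover, $a_{kk}=1+O(\varepsilon)$, and $a_{ik}\ge G_{ik}>0$ along shortest paths from state 1. This gives a floor on the odds:

**(F)** If $\|\ell\|\le B$ in $N$ consecutive periods, then at the end of those periods every $U^k$ exceeds a positive constant depending only on $B$ and the fixed data.

## 3. The Robust Model

**The Guarantee of a Policy.** Nature selects a law $\mathbb Q$ for the states and signals that is absolutely continuous with respect to the nominal law $\mathbb P$ on every finite horizon. Let $D_n$ be the relative entropy of the conditional law of $(X_{n+1},Y_{n+1})$ under $\mathbb Q$, given all past states and signals, with respect to its nominal counterpart. For a price $\theta>0$, the *guarantee* of $\tau$ is
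$$J(\tau)=\inf_{\mathbb Q}\mathbb E_{\mathbb Q}\Big[\sum_{n<\tau}\alpha^n(r_{X_n}+\theta D_n)-\alpha^\tau C_{pX_\tau}\Big].\tag{2}$$
The last term is zero when $\tau=\infty$. Thus, under any such law, the expected profit of $\tau$ is at least $J(\tau)$ minus $\theta$ times the discounted misspecification. We write $\mu_i=r_i/\theta$.

We use the chain rule for the relative entropy $\mathcal R$ and the inequality
$$\mathbb E_\varphi V+\mathcal R(\varphi\mid\nu)\ge-\log\mathbb E_\nu e^{-V},\tag{3}$$
valid whenever $V$ is bounded $\varphi$-almost surely (see Dupuis and Ellis 1997).

**Alternative Signal Densities.** Call a density $g$ *tame* if $g/f_1$ is bounded, $\ell$ is bounded on $\{g>0\}$, and $\ell(Y)$ has a bounded Lebesgue density under $g$. Tame densities form a convex set. Put $m(g)=\mathbb E_g\ell$ and $\mathcal R_j(g)=\mathcal R(g\mid f_j)$, so that $\mathcal R_j(g)=\mathcal R_1(g)-\mathbb E_g\ell_j$.

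**Lemma 1.** *For $j\in\mathcal S$ and $s\in\mathbb R^{N-1}$,*
$$\psi_j(s)\triangleq-\log\mathbb E_je^{-s\cdot\ell}=\inf_{g\text{ tame}}\{\mathcal R_j(g)+s\cdot m(g)\}.\tag{4}$$
*For $j\ge2$, with inequalities read componentwise,*
$$\Gamma_j\triangleq\sup_{s\ge0}\psi_j(s)=\inf\{\mathcal R_j(g):g\text{ tame},\ m(g)<0\}\in(0,\infty).\tag{5}$$

**Proof.** Inequality (3) gives one direction of (4). For the other, take $g$ proportional to $f_je^{-s\cdot\ell}$ on $\{\|\ell\|\le B,\ q(\ell)\le B\}$ and let $B\to\infty$.

By Assumption 1, some tame density has $m(g)<0$. A convex program with finite value and a strictly feasible point has no duality gap (Luenberger 1969, §8.6). This gives (5) with the constraint $m(g)\le0$, and mixing with the strictly feasible density makes the constraint strict. Finally, $\Gamma_j\ge-\log\int\sqrt{f_1f_j}>0$. □

The number $\Gamma_j$ is the entropy per period needed to make a system in state $j$ look new to the filter.

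**Bounds on the Guarantee.** The next two lemmas reduce (2) to probability estimates. Define
$$M_m(\tau)=\mathbb E\exp\Big(-\sum_{n<m\wedge\tau}\mu_{X_n}\Big).$$

**Lemma 2.** *Let $\kappa\in\mathbb R$. If $M_m(\tau)\le K(\varepsilon^\kappa+e^{-\delta m})$ for all $m\ge1$, then $J(\tau)\ge\theta\kappa L-o(L)$.*

**Proof.** The discounted sum in (2) is the average, with weights $(1-\alpha)\alpha^{m-1}$, of the undiscounted sums over $n<m\wedge\tau$. By the chain rule and (3), the $\mathbb Q$-expectation of the $m$th sum is at least
$$-\theta\log M_m(\tau)\ge\theta\min\{\kappa L,\delta m\}-\theta\log(2K).$$
The indices with $\delta m<\kappa L$ have total weight $O((1-\alpha)L)=o(1)$. The stopping cost is bounded. □

**Lemma 3.** *The following bounds hold uniformly over policies $\tau$ and over $N\le n\le KL$.*

*(a) $\mathbb P_1(\tau\le n)\le2\exp(\mu_1n-J(\tau)/\theta)$.*

*(b) If $r_j\le0$, then $J(\tau)/\theta\le d_jL+\mu_jn-\log\mathbb P_{\mathbf x^j}(\tau>n)+o(L)$.*

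*(c) For every $j$ and every fixed tame $g$,*
$$J(\tau)/\theta\le d_jL+\big(\mu_j+\mathcal R_j(g)-\log p_{jj}\big)\,\mathbb E_g\sum_{k<\tau}\alpha^k+O(1).$$

**Proof.** If nature conditions $\mathbb P$ on an event $E$, its total entropy is $-\log\mathbb P(E)$, and discounting and stopping can only reduce this.

For (a), take $E=\{X_n=1,\ \tau\le n\}$. The profit is at most $r_1n$, and $p_{11}^n\ge1/2$.

For (b), let $E$ be the event that $X$ follows $\mathbf x^j$ up to time $n$ and $\tau>n$. Then $\mathbb P(E)\ge c\varepsilon^{d_j}\mathbb P_{\mathbf x^j}(\tau>n)$. The profit up to time $n$ is $r_jn+o(L)$, and all later profits are nonpositive.

For (c), let $X$ follow $\mathbf x^j$ and draw the signals i.i.d. from $g$. Then $D_k=L+O(1)$ for $k<d_j$, and $D_k=\mathcal R_j(g)-\log p_{jj}$ afterwards. □

## 4. Guarantees of Posterior-Based Policies

We first find the best guarantee over all policies, then locate the critical price, and finally specialize to two states.

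### 4.1. The Optimal Guarantee

Let $\mathcal S_+=\{i:r_i>0\}$ and $\mathcal S_-=\mathcal S\setminus\mathcal S_+$. For $t\in[0,1]$, define the concave function
$$\Phi_{ij}(t)=(1-t)\mu_i+t\mu_j-\log\int f_i^{1-t}f_j^t .$$
For $i\in\mathcal S_+$ and $j\in\mathcal S_-$, let $t_{ij}>0$ be the largest $t\in[0,1]$ with $\Phi_{ij}(t)\ge0$. Put
$$\kappa^*=\min_{i\in\mathcal S_+,\,j\in\mathcal S_-}\{(1-t_{ij})d_i+t_{ij}d_j\}>0.$$
The cost-weighted filter is
$$z_{n+1}(j)=f_j(Y_{n+1})\sum_iz_n(i)e^{-\mu_i}p_{ij},\qquad z_0=(1,0,\dots,0).$$
Let $z_n^\pm=\sum_{j\in\mathcal S_\pm}z_n(j)$ and $\tau^*=\inf\{n:z_n^-\ge z_n^+\}$.

**Theorem 1.** *Under Assumptions 1 and 2, both $\sup_\tau J(\tau)$ and $J(\tau^*)$ equal $\theta\kappa^*L+o(L)$.*

**Proof.** We begin with the upper bound. Fix $i\in\mathcal S_+$ and $j\in\mathcal S_-$. If $\mu_j=0$, then $t_{ij}=1$, and nature holds the guarantee to $\theta d_jL+O(1)$ by forcing the first $d_j$ transitions. Otherwise, take $t\in(t_{ij},1)$. By (4), some tame $g$ satisfies
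$$(1-t)(\mu_i+\mathcal R_i(g))+t(\mu_j+\mathcal R_j(g))<0.$$
Average Lemma 3(c) for $i$ and for $j$, with weights $1-t$ and $t$. This gives $J(\tau)/\theta\le((1-t)d_i+td_j)L+O(1)$ for every $\tau$. Now let $t\downarrow t_{ij}$.

For the lower bound, let $\delta=\min_{i\in\mathcal S_+}\mu_i$ and $I_n=\int\min\{z_n^+,z_n^-\}$, where integrals are over $(y_1,\dots,y_n)$. Since $\int z_m^+\le e^{-\delta m}$,
$$M_m(\tau^*)=\sum_{n=1}^m\int_{\{m\wedge\tau^*=n\}}(z_n^++z_n^-)\le e^{-\delta m}+\sum_{n\ge1}\Big(I_n+\int_{\{\tau^*>n-1\}}z_n^-\Big).$$
Integrating out $y_n$ bounds the last integral by $e^{-\mu_N}I_{n-1}+e^{-\delta n}\mathbb P(X_n\in\mathcal S_-)$. There are at most $(n+1)^N$ state paths up to time $n$, and a path that visits $j$ has probability at most $K\varepsilon^{d_j}$. Also, $d_j\ge\kappa^*$ for $j\in\mathcal S_-$. Therefore
$$M_m(\tau^*)\le e^{-\delta m}+K\varepsilon^{\kappa^*}+K\sum_nI_n.\tag{6}$$

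Now $z_n^\pm$ is the sum, over paths $\mathbf x$ ending in $\mathcal S_\pm$, of
$$w_{\mathbf x}=\mathbb P(\mathbf x)\prod_{k<n}e^{-\mu_{x_k}}f_{x_{k+1}}(y_{k+1}).$$
Hence $I_n\le\sum\int\min\{w_{\mathbf x},w_{\mathbf x'}\}$, summed over $\mathbf x$ ending in $\mathcal S_+$ and $\mathbf x'$ ending in $\mathcal S_-$. Fix $\eta\in(0,1)$ and one such pair. Choose $i$ visited by $\mathbf x$ and $j\in\mathcal S_-$ visited by $\mathbf x'$ so that $t_{ij}$ is smallest, and put $t=(1-\eta)t_{ij}$.

Then $\Phi_{x_kx'_k}(t)\ge\eta\delta$ for all $k$. This is immediate if $x'_k\in\mathcal S_+$, and it follows from concavity otherwise. Consequently,
$$\int\min\{w_{\mathbf x},w_{\mathbf x'}\}\le\int w_{\mathbf x}^{1-t}w_{\mathbf x'}^t\le K\varepsilon^{(1-t)d_i+td_j}e^{-\eta\delta n}\le K\varepsilon^{\kappa^*-\eta N}e^{-\eta\delta n}.$$
The number of pairs is polynomial in $n$, so $\sum_nI_n\le K\varepsilon^{\kappa^*-\eta N}$. Apply (6) and Lemma 2, and let $\eta\downarrow0$. □

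### 4.2. The Critical Price

Define
$$\theta_c=\max_{j\ge2}\frac{-r_j}{\Gamma_j}\in(0,\infty).$$
Thus $\theta<\theta_c$ means that, in some state, the loss per period exceeds nature's cost of concealing that state.

**Theorem 2 (Phase Transition).** *Suppose that Assumptions 1 and 2 hold, and let $J_{\rm post}$ be the supremum of $J$ over posterior policies.*

*(a) If $\theta<\theta_c$, then $J_{\rm post}=O(1)$.*

*(b) If $\theta>\theta_c$, then $\liminf J_{\rm post}/L>0$.*

*(c) For every $\theta>0$, there are age policies with $\liminf J(\tau)/L>0$.*

**Proof of (a) and (c).** For (c), take $\tau=\lfloor\gamma L\rfloor$. Splitting according to whether a jump has occurred by time $\tau$ gives
$$M_m(\tau)\le e^{-\mu_1(m\wedge\tau)}+K\varepsilon\tau e^{-\mu_N\tau}.\tag{7}$$
For small $\gamma>0$, Lemma 2 applies with some $\kappa>0$.

For (a), stopping at once gives $J_{\rm post}\ge-C_{p1}$. Suppose that, along a sequence $\varepsilon\to0$, there are regions $\Sigma$ whose entrance times satisfy $J(\tau)\to\infty$. We use the coordinates $Z$ to identify the part of $\Sigma$ in the open simplex with a subset of $\mathbb R^{N-1}$.

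*Step 1: The region has vanishing volume on compact sets.* By (1), $Z_{n+1}$ is the sum of $\ell(Y_{n+1})$ and a function of $Z_n$ that is bounded on compact sets, uniformly in $\varepsilon$. So if $Z_n$ lies in a given compact set, the conditional density of $Z_{n+1}$ under any $\mathbb P_i$ is bounded below on compact sets.

With $\mathbb P_1$-probability at least $c$, we have $\|\ell\|\le1$ in the first $N$ periods. In that case $Z_N$ lies in a fixed compact set, by (1) and (F). On the other hand, Lemma 3(a) gives $\mathbb P_1(\tau\le N+1)\to0$. It follows that
$$|\Sigma\cap A|\to0\quad\text{for every compact }A\subset\mathbb R^{N-1}.\tag{8}$$

*Step 2: Nature can keep the filter out of $\Sigma$.* By (5), there are $j$, $\eta>0$, and a tame $g$ with $m(g)<0$ such that $R=\mathcal R_j(g)$ satisfies $\mu_j+R<-3\eta$. Start the filter anywhere in $A_0=[0,1]^{N-1}$ and draw the signals from $g$. Choose $\beta\in(0,1)$ with $\mathbb E_ge^{\beta\ell_k}<1$ for all $k\ge2$. By (1),
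$$\mathbb E_g(U^k_{n+1})^\beta\le\mathbb E_ge^{\beta\ell_k}\sum_{i\le k}a_{ik}^\beta\,\mathbb E_g(U_n^i)^\beta.\tag{9}$$
Induction on $k$ bounds these moments uniformly in $n$, in $\varepsilon$, and in the starting point. Together with (F), this gives a compact set $A_1$ such that $\mathbb P_g(Z_T\in A_1)\ge3/4$ for every $T\ge N$.

For large $T$, we also have $\sum_{n\le T}\log(g/f_j)(Y_n)\le T(R+\eta)$ with $\mathbb P_g$-probability at least $3/4$. For fixed $T$, the variables $Z_1,\dots,Z_T$ stay in a fixed compact set and have uniformly bounded densities. By (8), they all avoid $\Sigma$ with probability tending to one, uniformly in the starting point. Changing measure gives
$$\mathbb P_j(Z_1,\dots,Z_T\notin\Sigma,\ Z_T\in A_1)\ge\tfrac14e^{-T(R+\eta)}.$$

From $A_1$, the next step lands in $A_0\setminus\Sigma$ with $\mathbb P_j$-probability at least a constant that does not depend on $T$. Now fix $T$ large. Then, with probability at least $e^{-(T+1)(R+2\eta)}$, a block of $T+1$ periods leads from $A_0$ back to $A_0$ without entering $\Sigma$.

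*Step 3: Conclusion.* Consider the event that $\|\ell\|\le1$ in the first $N$ periods, $Z_{N+1}\in A_0$, and $\tau>N+1$. By Step 1, its $\mathbb P_1$-probability is bounded below. All likelihood ratios are bounded on this event, so its $\mathbb P_{\mathbf x^j}$-probability is bounded below too. Concatenating blocks yields
$$\mathbb P_{\mathbf x^j}(\tau>n)\ge ce^{-n(R+2\eta)}.$$
Lemma 3(b) now gives $J(\tau)/\theta\le d_jL-\eta n+o(L)$. With $n=\lceil(d_j+1)L/\eta\rceil$, the right side tends to $-\infty$, a contradiction. □

Part (b) is proved in Appendix A.

### 4.3. Application to Change Point Detection

For the rest of Section 4, let $N=2$ and $p_{12}=\varepsilon$. Write $\mu=r_1/\theta$, $\lambda=-r_2/\theta$, and $S_n=\sum_{k\le n}\ell(Y_k)$. Solving (1) gives
$$U_n=e^{Z_n}=\sum_{i=0}^{n-1}(1-\varepsilon)^{-(n-i)}e^{S_n-S_i}.\tag{10}$$
The function $\psi(s)=\psi_2(s)=-\log\int f_1^sf_2^{1-s}$ is strictly concave on $[0,1]$ and vanishes at both endpoints. Its maximum $\Gamma=\Gamma_2$ is the Chernoff information, and $\theta\ge\theta_c$ is equivalent to $\lambda\le\Gamma$. In that case, let $s_0\in(0,1)$ be the smallest root of $\psi(s)=\lambda$. Also define
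$$\bar\psi(w)=\max_{0\le s\le w}\psi(s),\qquad u=\sup\{\beta\ge1:\log\mathbb E_1e^{\beta\ell}\le\mu\}\in[1,\infty).$$

**Theorem 3 (Exact Guarantees).** *Let $N=2$ and suppose that Assumptions 1 and 2 hold. Over each class below, the supremum of $J(\tau)/(\theta L)$ converges to $1/(1+w)$. Here $w$ is the smallest nonnegative solution of $F(w)\ge\lambda$, and $w=\infty$ if there is none.*

| Class of policies | $F(w)$ |
|---|---|
| Age | $\mu w$ |
| Posterior | $\bar\psi(uw)$ |
| Posterior-and-age | $\mu w+\bar\psi(w)$ |
| All | $\mu w+(1+w)\,\psi\big(w/(1+w)\big)$ |

The proof, in Appendices B and C, also exhibits policies that attain these limits. For $\theta\ge\theta_c$, a control limit on $\pi_n^{(2)}$ at level about $\varepsilon^{1-1/(u+s_0)}$ attains the second row. The third row is attained by a limit on the odds that falls by the factor $e^{-\mu}$ each period, together with a deadline.

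**Corollary 1.** *In the setting of Theorem 3:*

*(a) The limit for posterior policies is $u/(u+s_0)>1/2>\kappa^*/2$ if $\theta\ge\theta_c$, and it is $0$ if $\theta<\theta_c$.*

*(b) For every $\theta>0$, the limit for posterior-and-age policies is strictly less than $\kappa^*$.*

**Proof.** For (a), note that $w=s_0/u<1$ when $\lambda\le\Gamma$, that $w=\infty$ otherwise, and that $\kappa^*=t_{12}<1$.

For (b), fix $w>0$, put $t=w/(1+w)$, and let $s\in(0,1)$, $s\le w$, attain $\bar\psi(w)$. If $s>t$, strict concavity gives $\psi(t)>(t/s)\psi(s)\ge\psi(s)/(1+w)$. If $s\le t$, then $\psi(t)\ge\frac{1-t}{1-s}\psi(s)>\psi(s)/(1+w)$. So the fourth function in the table strictly exceeds the third on $(0,\infty)$. Both are continuous and vanish at zero, which proves the claim. □

**Remark 1.** Some restriction on the signals is necessary. Suppose that signals are binary, that the two likelihood ratios are algebraically independent, and that $\varepsilon$ is rational. Then (10) determines the entire history, and every policy is a posterior policy.

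### 4.4. The Policy Induced by Positional and Transitional Ambiguity

Kim (2016, Theorem 2) reduces his game to the equation $W=\max\{H^1,H^2\}$, where
$$H^1(\pi)=-\theta_P\log\sum_i\pi^{(i)}e^{C_{pi}/\theta_P},\qquad\hat r(\pi)=-\theta_P\log\sum_i\pi^{(i)}e^{-r_i/\theta_P},$$
$$H^2(\pi)=\hat r(\pi)-\theta_T\log\mathbb E\big[e^{-\alpha W(\pi_{n+1})/\theta_T}\,\big|\,\pi_n=\pi\big].$$
An infinite parameter stands for an ordinary expectation. The associated operator is a contraction, so there is a unique bounded solution. Let $\tau_{\theta_P,\theta_T}$ be the first entrance time of $\pi_n$ into $\{H^1>H^2\}$. The nominal Bayes policy is $\tau_{\infty,\infty}$. We use only this equation, and assume nothing about the convexity of $W$ or the shape of the stopping region.

**Theorem 4.** *Let $N=2$ and suppose that Assumptions 1 and 2 hold.*

*(a) For fixed $\theta_P\in(0,\infty]$ and $\theta_T\in(0,\infty)$, the ratio $J(\tau_{\theta_P,\theta_T})/(\theta L)$ tends to $1-s_0$ if $\theta\ge\theta_c$, and to $-\infty$ if $\theta<\theta_c$.*

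*(b) If also $1-\alpha=O(\varepsilon)$, the ratio $J(\tau_{\infty,\infty})/(\theta L)$ tends to $1-2s_0$ if $\theta\ge\theta_c$, and to $-\infty$ if $\theta<\theta_c$.*

Appendix D contains the proof. For $\theta\ge\theta_c$, the limits are strictly ordered:
$$1-2s_0<1-s_0<\frac{u}{u+s_0}<\kappa^*.$$
So Kim's construction gives a first-order improvement over the nominal policy. However, no fixed choice of $(\theta_P,\theta_T)$ in part (a) matches the best control limit or moves the critical price.

The upper bounds in Theorem 4 use only time-homogeneous alternatives, with $\tilde p_{12}=1$ and a failure density $g$ satisfying $\mathbb E_g\ell>0$. These alternatives meet Kim's condition of distinguishable failure signals (his Assumption 2).

As an illustration, take $r_1=-r_2=90$, as in Kim's example, and normal signals whose means differ by two standard deviations. Then $\psi(s)=2s(1-s)$ and $\theta_c=180$. The limits of $J/(\theta L)$ are as follows.

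| $\theta$ | Bayes | Kim | Best posterior | Age | Posterior-and-age | All |
|---|---|---|---|---|---|---|
| 360 | 0.707 | 0.854 | 0.884 | 0.5 | 0.889 | 0.890 |
| 180 | 0 | 0.500 | 0.707 | 0.5 | 0.800 | 0.809 |
| 150 | $-\infty$ | $-\infty$ | 0 | 0.5 | 0.769 | 0.783 |
| 45 | $-\infty$ | $-\infty$ | 0 | 0.5 | 0.571 | 0.618 |

## 5. Conclusions

For rarely failing systems with continuous signals and weak discounting, the usefulness of the nominal posterior under misspecification depends on one comparison: the loss rate in each state against the entropy cost of concealing that state. When concealment is cheaper, no redesign of a stationary stopping region restores the optimal order. An age limit restores the order, and the cost-weighted filter restores the optimal constant.

For $N\ge3$, we have not determined the exact constant for posterior policies or their behavior at $\theta=\theta_c$. Assumption 1 also excludes some natural sensors, such as a scalar Gaussian signal for three or more states.

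## Appendix A. Proof of Theorem 2(b)

Let $b=\gamma L$, and stop when $\max_{k\ge2}U_n^k\ge e^b$. We claim that, for every $j$ and from every state of the filter,
$$\mathbb P_j(\text{no stop in the next }T\text{ periods})\le Ke^{Kb}e^{(\mu_j-\delta)T},\tag{A1}$$
with constants that do not depend on $\gamma$. This is trivial for $j=1$. For $j\ge2$, the condition $\theta>\theta_c$ lets us choose $s\ge0$ and $\rho$ with $\psi_j(s)>\rho>\max\{0,-\mu_j\}$.

Cut time into blocks of $N$ periods, and let $\nu$ index the first block on which $\|\ell\|\le B$. Choose $B$ so that $\omega=N\mathbb P_j(\|\ell\|>B)\le e^{-\rho N}/2$. Then $\mathbb P_j(\nu=h)\le\omega^{h-1}$. If $\nu=h$ and $hN\le T$, then (F) and (1) give
$$U_T^k\ge c\,a_{kk}^{T-hN}\exp\sum_{hN<n\le T}\ell_k(Y_n).$$
Apply Markov's inequality to $\prod_k(U^k_T)^{-s_k}$. Given $\nu=h$, the probability that every $U_T^k$ is below $e^b$ is at most $Ke^{Kb}e^{-\rho(T-hN)}$. The same bound holds trivially when $hN>T$. Summing over $h$ proves (A1).

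A state path has at most $N$ sojourns. Applying (A1) to each gives
$$e^{-\sum_{k<n}\mu_{x_k}}\,\mathbb P_{\mathbf x}(\tau\ge n)\le Ke^{Kb}e^{-\delta n}.$$
There are polynomially many paths, and each path with a jump has probability $O(\varepsilon)$. So the event $X_{m\wedge\tau}\ne1$ contributes at most $K\varepsilon e^{Kb}$ to $M_m(\tau)$.

By (1), $\mathbb E_1U_n^k\le K(n+1)^N(1+K\varepsilon)^n$. The event $X_{m\wedge\tau}=1$ therefore contributes at most
$$e^{-\mu_1m}+e^{-b}\sum_{n,k}e^{-\mu_1n}\mathbb E_1U_n^k\le e^{-\mu_1m}+Ke^{-b}.$$
For small $\gamma>0$, Lemma 2 applies with $\kappa=\gamma$. □

## Appendix B. Proof of Theorem 3: Attainability

The fourth row, in both directions, is Theorem 1 with $t=1/(1+w)$. The first row is attained by (7) with $\gamma=1/(\mu+\lambda)$.

For the other two rows, let $\mathbb P^{(k)}$ be the law of the signals when failure occurs at time $k$. Conditioning on the failure time gives
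$$M_m(\tau)\le e^{-\mu m}+\mathbb E_1e^{-\mu\tau}+\varepsilon\sum_{k\ge1}e^{-\mu k}\sum_{n\ge0}e^{\lambda n}\,\mathbb P^{(k)}(\tau\ge k+n).\tag{B1}$$
By (10), $Z_{k+n-1}\ge\ell(Y_k)+\dots+\ell(Y_{k+n-1})$ for $n\ge1$. Under $\mathbb P^{(k)}$, these sums are distributed as $(S_n)$ is under $\mathbb P_2$. Let $\tau_b=\inf\{n:Z_n\ge b\}$.

**Lemma 4.** *Suppose that $\lambda\le\Gamma$, $0<b\le b'$, and $\tau_b\le\tau\le\tau_{b'}$. For $\beta=1$ and for each $\beta\in[1,u)$,*
$$M_m(\tau)\le e^{-\mu m}+Ke^{-\beta b}+K\varepsilon e^{s_0b'}.$$

**Proof.** By convexity, $\log\mathbb E_1e^{\beta\ell}<\mu$. Minkowski's inequality in (10) gives $\mathbb E_1U_n^\beta\le n^\beta\big((1-\varepsilon)^{-\beta}\mathbb E_1e^{\beta\ell}\big)^n$. Hence
$$\mathbb E_1e^{-\mu\tau}\le e^{-\beta b}\sum_ne^{-\mu n}\mathbb E_1U_n^\beta\le Ke^{-\beta b}.$$

Next, $\hat f=e^{\lambda-s_0\ell}f_2$ is a probability density, and the inner sum in (B1) is at most
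$$\sum_{n\ge0}e^{\lambda n}\mathbb P_2(S_0,\dots,S_n<b')=\sum_{n\ge0}\mathbb E_{\hat f}\big[e^{s_0S_n};\,S_0,\dots,S_n<b'\big].$$
Under $\hat f$, the increments have mean $\psi'(s_0)\ge0$ and finite positive variance. Let $y\in\mathbb Z_+$. By the central limit theorem, a walk started in $[b'-y-1,b'-y)$ is above $b'$ after $K(y+1)^2$ steps with probability at least $1/3$. So the expected number of visits to this interval before crossing $b'$ is $O((y+1)^2)$. The sum is therefore at most $K\sum_y(y+1)^2e^{s_0(b'-y)}\le Ke^{s_0b'}$. □

For posterior policies with $\lambda\le\Gamma$, take $\tau=\tau_b$ with $b=b'=L/(u+s_0)$. Lemmas 2 and 4, with $\beta$ approaching $u$, give the lower bound $u/(u+s_0)$. For $\lambda>\Gamma$, the limit is zero by Theorem 2(a).

For posterior-and-age policies, let $\mu w+\bar\psi(w)=\lambda$, let $s\in[0,w]$ attain $\bar\psi(w)$, and put $\kappa=1/(1+w)$. Stop when $Z_n\ge b_n\triangleq\kappa L-\mu n$, or at time $n_0=\lceil\kappa L/\mu\rceil$ at the latest. Then
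$$\mathbb E_1e^{-\mu\tau}\le e^{-\mu n_0}+\sum_{n<n_0}e^{-\mu n-b_n}\mathbb E_1U_n\le KL^2\varepsilon^\kappa.$$
For $k\ge1$ and $k+n\le n_0$, we have $0\le b_{k+n-1}\le b_n$, and so
$$\mathbb P^{(k)}(\tau\ge k+n)\le\mathbb P_2(S_n\le b_n)\le e^{wb_n-n\psi(s)}=\varepsilon^{-w\kappa}e^{-\lambda n}.$$
Since $1-w\kappa=\kappa$, (B1) gives $M_m(\tau)\le e^{-\mu m}+KL^2\varepsilon^\kappa$. Lemma 2 applies with every exponent smaller than $\kappa$. □

## Appendix C. Proof of Theorem 3: Converse

Consider first an age policy, and let $n=\lfloor L/(\mu+\lambda)\rfloor$. Use Lemma 3(a) if $\tau\le n$, and Lemma 3(b) otherwise. In both cases $J(\tau)/\theta\le L\mu/(\mu+\lambda)+o(L)$.

For the two middle rows, the duality argument of Lemma 1 gives, for $w\ge0$,
$$\inf\{\mathcal R_2(g)+w\,m(g):g\text{ tame},\ m(g)>0\}=\sup_{s\le w}\psi(s)=\bar\psi(w).\tag{C1}$$
We may add the restriction $m(g)<\mathbb E_2\ell$, where $\mathbb E_2\ell\in(0,\infty]$. Indeed, a density that violates it has objective value at least $w\mathbb E_2\ell$. That value is approached within the restriction by tame truncations of $f_2$, mixed with a small amount of a tame density with $m<0$.

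The next lemma converts bounds on false alarms into bounds on volume.

**Lemma 5.** *Let $h$ be tame with $m(h)>0$, and let $\eta>0$. There is a $K$ such that, for all $x\ge0$, all $n\ge(1/m(h)+\eta)x+K$, and all Borel $A\subset[0,x]$,*
$$\mathbb P_1(Z_n\in A)\ge|A|\exp\Big(-\Big(\frac{\mathcal R_1(h)}{m(h)}+\eta\Big)x-K\Big).$$

**Proof.** We have $Z_{k+1}=\Psi(Z_k)+\ell(Y_{k+1})$, where $\Psi(z)=\log(1+e^z)-\log(1-\varepsilon)$ lies in $[z^+,z^++1]$. We bound the density of $Z_n$ from below at a given point $y\in[0,x]$.

First start the filter from the uniform law on $[-1,0)$ and draw the signals from $h$. Let $B$ bound $|\ell|$ under $h$, and fix a small $\eta'>0$. By the strong law of large numbers, with probability at least $1/2$,
$$S_k\ge\frac{k\,m(h)}{1+\eta'}-K\quad\text{and}\quad\sum_{i\le k}\log\frac{h}{f_1}(Y_i)\le k(\mathcal R_1(h)+\eta')+K\quad\text{for all }k.$$
Since $Z_k\ge S_k-1$, on this event the filter first passes $y$ by time $k_*=\lceil(1+\eta')x/m(h)+K\rceil$. At that passage it lies in $[y,y+B+1]$. Some fixed $k\le k_*$ thus carries probability at least $1/(2k_*)$. Changing measure, for the same initial law,
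$$\mathbb P_1\big(Z_k\in[y,y+B+1]\big)\ge\frac{1}{2k_*}e^{-k_*(\mathcal R_1(h)+\eta')-K}.$$
By Assumption 1, the density of $Z_{k+1}$ at $y$ is at least a constant times the right side.

Now return to the true initial state. Inequality (9), with $g=f_1$ and $\beta=1/2$, bounds $\mathbb E_1U_i^{1/2}$ uniformly in $i$. By Assumption 1 again, the $\mathbb P_1$-law of every $Z_i$ with $i\ge1$ dominates a fixed multiple of the uniform law on $[-1,0)$. Apply the Markov property at time $i=n-k-1\ge1$, take $\eta'$ small, and integrate over $y\in A$. □

Suppose now that, along a sequence $\varepsilon\to0$, the policies $\tau=\inf\{n:Z_n\in\Sigma_n\}$ satisfy $J(\tau)\ge\theta\kappa L$ for some $\kappa>0$. By Theorem 1, $\kappa<1$. Put $w=1/\kappa-1$. We must show that $F(w)\ge\lambda$. Lemma 3(a) gives
$$\mathbb P_1(Z_n\in\Sigma_n)\le\mathbb P_1(\tau\le n)\le2\varepsilon^\kappa e^{\mu n},\qquad 2\le n\le KL.\tag{C2}$$

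Fix a tame $g$ with $0<v=m(g)<\mathbb E_2\ell$. Let $T_0=\kappa/(uv)$ for posterior policies and $T_0=\kappa/(\mu+v)$ for posterior-and-age policies. We claim that, for each $T\in(0,T_0)$, there are $v'>v$, $\delta>0$, and $k_0$ such that
$$|\Sigma_k\cap[0,v'k]|\le\varepsilon^\delta,\qquad k_0\le k\le TL.\tag{C3}$$

*Posterior policies.* Take $v'>v$ and $\beta>u$ with $\beta v'T<\kappa$. Since $\log\mathbb E_1e^{\beta\ell}>\mu$, (4) provides a tame $h$ with $\mu+\mathcal R_1(h)<\beta m(h)$. Apply Lemma 5 with small $\eta$, with $x=v'TL$, and with the smallest admissible $n$. Together with (C2), this gives $|\Sigma\cap[0,x]|\le K\varepsilon^\kappa e^{\beta x}$, which implies (C3).

*Posterior-and-age policies.* Take $v'\in(v,\mathbb E_2\ell)$ and $\beta>1$ with $(\mu+\beta v')T<\kappa$. A sufficiently wide tame truncation $h$ of $f_2$ has $m(h)>v'$ and $\mathcal R_1(h)=m(h)+\mathcal R_2(h)<\beta m(h)$. For small $\eta$ and all $k\ge k_0$, Lemma 5 applies with $x=v'k$ and $n=k$. Together with (C2), it gives $|\Sigma_k\cap[0,v'k]|\le K\varepsilon^\kappa e^{(\mu+\beta v')k}$, which implies (C3).

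We next show that signals drawn from $g$ avoid these sets. By (10),
$$S_k\le Z_k\le S_k-k\log(1-\varepsilon)+\log\sum_{i\ge0}e^{-S_i},\tag{C4}$$
and the series converges $\mathbb P_g$-almost surely. So the probability that $Z_k\in[0,v'k]$ for all $k\ge k_1$ tends to one as $k_1\to\infty$, uniformly in small $\varepsilon$. Under $\mathbb P_g$ the $Z_k$ have uniformly bounded densities, so the probability of meeting any of the sets in (C3) is $O(L\varepsilon^\delta)$. For fixed $k_1$, tameness and (C2) give $\mathbb P_g(\tau\le k_1)\le K^{k_1}\mathbb P_1(\tau\le k_1)\to0$. These three facts show that $\mathbb P_g(\tau>TL)\to1$.

A change of measure and the law of large numbers now give $\mathbb P_2(\tau>TL)\ge\exp(-TL\,\mathcal R_2(g)-o(L))$. By Lemma 3(b),
$$\kappa\le1+T(\mathcal R_2(g)-\lambda).$$
Let $T\uparrow T_0$. We obtain $\lambda\le\mathcal R_2(g)+uwv$ for posterior policies, and $\lambda\le\mathcal R_2(g)+wv+\mu w$ for posterior-and-age policies. Minimizing over $g$ by (C1) gives $F(w)\ge\lambda$. □

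## Appendix D. Proof of Theorem 4

*Step 1: Reduction to locating the stopping region.* Suppose that $\tau_b\le\tau\le\tau_{b'}$, where $b/L$ and $b'/L$ both tend to some $\gamma\ge1$. If $\lambda\le\Gamma$, then Lemmas 2 and 4, with $\beta=1$, give $\liminf J(\tau)/(\theta L)\ge1-\gamma s_0$.

Conversely, take any $w\ge0$ with $\bar\psi(w)<\lambda$. By (C1), some tame $g$ has $v=m(g)>0$ and $\mathcal R_2(g)-\lambda<-wv$. By (C4), $\mathbb P_g(\tau>TL)\to1$ for every $T<\gamma/v$. Lemma 3(c) then gives $\limsup J(\tau)/(\theta L)\le1-\gamma w$. Let $w\uparrow s_0$ if $\lambda\le\Gamma$, and let $w\to\infty$ otherwise.

It remains to establish the two-sided bound on $\tau$, with $\gamma=1$ in part (a) and $\gamma=2$ in part (b). From now on, $\pi$ denotes the scalar failure probability, $\pi'$ its next value, and $\Sigma=\{H^1>H^2\}$. Thus $Z=L+\log(\pi/(1-\pi))$. The functions $H^1<0$ and $\hat r$ are smooth and do not depend on $\varepsilon$. Fix $\pi^\circ\in(0,1)$ such that $\hat r\le r_2/2$ on $[\pi^\circ,1]$.

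*Step 2: An upper bound on $W$.* In part (b), $W\le r_1/\varepsilon$, because the expected time in state 1 is at most $1/\varepsilon$.

In part (a), let $f_\pi$ be the predictive density of the next signal. By (3),
$$W^+(\pi)\le\hat r(\pi)^++\theta_T\mathcal R(f_2\mid f_\pi)+\alpha\,\mathbb E_2W^+(\pi').$$
Iterate this inequality. The nominal law of the signals dominates $\varepsilon\mathbb P_2$, so by the chain rule the entropy terms sum to at most $\theta_TL$. After $n\ge1$ steps the odds are at least $\varepsilon e^{S_n}$, and hence
$$\mathbb P_2(\pi_n<\pi^\circ)\le\min\{1,Ke^{L/2-n\psi(1/2)}\}.$$
The reward terms therefore sum to $O(L)$.

Thus $W\le K\Lambda$, where $\Lambda=L$ in part (a) and $\Lambda=1/\varepsilon$ in part (b).

*Step 3: The region contains $\{1-\pi<c/\Lambda\}$.* Put $A=K\Lambda$ with $K$ large, and
$$\Delta=\sup_\pi\{W(\pi)+C_{p2}-A(1-\pi)\}.$$
Taking $\pi=1$ shows that $\Delta\ge0$. The expression in braces is nonpositive when $\pi\le\pi^\circ$, by Step 2. It is also nonpositive when $W(\pi)=H^1(\pi)$, because $H^1$ is Lipschitz and $H^1(1)=-C_{p2}$. For $\pi>\pi^\circ$, Jensen's inequality, $\mathbb E(1-\pi')\le1-\pi$, and $\alpha\to1$ give
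$$H^2(\pi)\le r_2/4-C_{p2}+A(1-\pi)+\Delta.\tag{D1}$$
Hence $\Delta\le\max\{0,\Delta+r_2/4\}$, which forces $\Delta=0$. Since $H^1(\pi)\ge-C_{p2}-A(1-\pi)$, (D1) shows that $\pi\in\Sigma$ whenever $1-\pi<|r_2|/(8A)$. So we may take $b'=L+\log\Lambda+K$.

*Step 4: The lower limit in part (a).* Since $W\ge H^1$,
$$H^2(\pi)-H^1(\pi)\ge\hat r(\pi)-\theta_T\log\mathbb E\,e^{-\alpha H^1(\pi')/\theta_T}-H^1(\pi).$$
We have $\mathbb E\pi'\le\pi+\varepsilon$, so the right side tends to $r_1>0$ as $(\pi,\varepsilon,\alpha)\to(0,0,1)$. Hence $\Sigma\subset[c,1]$, and we may take $b=L-K$.

*Step 5: The lower limit in part (b).* Here $W$ is the nominal optimal value, so any policy bounds it from below. Starting from $\pi$, run for $n=\lceil L/\psi(1/2)\rceil$ periods. Stop if $S_n\ge0$, and otherwise run for $\lfloor\eta/\varepsilon\rfloor$ more periods. Here $\eta>0$ is chosen so that $(1-\eta)r_1+\eta r_2>0$.

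Chernoff's bound gives $\mathbb P_1(S_n\ge0)\le\varepsilon$ and $\mathbb P_2(S_n<0)\le\varepsilon$. The event $\{X_n=1,\ S_n<0\}$ thus has probability at least $(1-\pi)/2$. Given this event, the second phase earns at least $c/\varepsilon$ in expectation, because $1-\alpha=O(\varepsilon)$. The event $\{X_n=2,\ S_n<0\}$ has probability at most $(n+1)\varepsilon$, and on it the second phase loses $O(1/\varepsilon)$. Therefore
$$W(\pi)\ge c(1-\pi)/\varepsilon-KL.$$
Since $H^1<0$, it follows that $\Sigma\subset\{1-\pi\le K\varepsilon L\}$, and we may take $b=2L-\log L-K$. □
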